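# The Exact Scope of Schoenberg's Theorem for Distance-to-Kernel Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance-based and kernel-based tests are linked by transformations that turn a distance into a positive definite kernel. On a whole infinite-dimensional Hilbert space, Schoenberg's theorem allows only mixtures of Gaussian kernels. Shen and Vogelstein instead use the boundedness of the data and subtract the distance from its maximum. We determine exactly when a bounded convex sample space admits anything beyond Schoenberg's kernels. If its Gaussian width is infinite, every continuous positive definite function of the distance is a Gaussian mixture, over the entire range of distances and even when the space is compact. If the width is finite, a constant minus the distance is positive definite. The result extends to functions of negative type and to data-adaptive transformations that preserve ranks.

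## 1 Introduction

Distance covariance [16] tests independence from pairwise distances, and the Hilbert-Schmidt independence criterion [5] does so from kernel values. Both apply to vectors, curves, images and other data in a Hilbert space [7, 8, 18]. Each can be written as the other [14], but the kernel that represents a distance then depends on an arbitrary base point and does not respect nearest neighbors.

Shen and Vogelstein [15] sought a better conversion. Their kernel, the maximum distance minus the distance, is translation invariant, preserves ranks, and reproduces distance covariance. They also state that it is positive definite for every metric of negative type. That statement fails for 13 Euclidean points (Section 4.1), but the idea raises a basic question. Schoenberg [13] proved that on an infinite-dimensional Hilbert space, the continuous positive definite functions of the distance are the Gaussian mixtures. The proposed kernel is not of this form, so it can work only because the data occupy a limited region. Which sample spaces are small enough to permit a new conversion?

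The extreme cases are understood. Rudin's extension theorem [11] carries Schoenberg's conclusion over to infinite-dimensional balls; see also [4]. These arguments use arbitrarily many orthogonal directions of a fixed length, which no compact set contains. On the other side, a large constant minus the distance is positive definite on any bounded finite-dimensional set [1]. The best constant is known for balls and ellipsoids, and is bounded in terms of mean width [2, 6]. To our knowledge, Schoenberg's conclusion was not known for any compact convex set.

In this paper we answer the question for all bounded convex sets: Schoenberg's theorem holds if and only if the Gaussian width is infinite. Thus, whenever any non-Gaussian conversion exists, the one of Shen and Vogelstein works with a suitable constant. The finite-width half follows quickly from known results, and the infinite-width half is the main contribution. We then treat generalized distance covariances and data-adaptive transformations, and work out some examples. The proofs are collected in the appendix.

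## 2 Background

### Distance Covariance and the Bijective Transformation

Let $d(x,y)=\|x-y\|$ be the distance of a separable real Hilbert space. For a sample of size $n$, write $\mathbf D$ for the distance matrix, $\mathbf J$ for the all-ones matrix, and $\mathbf H=\mathbf I-\mathbf J/n$. The biased distance covariance of paired samples is
$$\mathrm{Dcov}_n^b=n^{-2}\operatorname{trace}(\mathbf H\mathbf D^{\mathbf X}\mathbf H\mathbf D^{\mathbf Y}).$$
The same expression with kernel matrices is $\mathrm{Hsic}_n^b$.

The transformation of [15] is $\mathbf K=M\mathbf J-\mathbf D$ with $M=\max(\mathbf D)$. For any $M$ it gives $\mathbf{HKH}=-\mathbf{HDH}$, so the two statistics agree. Conversely, samples of size two show that a translation invariant kernel satisfying this matrix identity must equal $M-d$ for some $M$.

### Distance Kernels and Gaussian Width

Throughout, $\mathcal Z$ is a convex set with diameter $\Delta\in(0,\infty)$.

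**Definition 1.** A symmetric function $k$ is *positive definite* on $\mathcal Z$ if $\sum a_ia_jk(x_i,x_j)\ge0$ for all finite families $x_i\in\mathcal Z$, $a_i\in\mathbb R$. It is of *negative type* if this sum is at most zero whenever $\sum a_i=0$.

A *distance kernel* is a positive definite kernel $f(d(x,y))$ with $f$ continuous. It is *rank preserving* if $f$ is strictly decreasing. It is a *Gaussian mixture* if
$$f(t)=\int_{[0,\infty)}e^{-vt^2}\,d\lambda(v)$$
for a finite positive measure $\lambda$. These conditions refer only to distances $t$ attained in $\mathcal Z$.

**Definition 2.** The *Gaussian width* of a finite set $T$ is $w(T)=E\max_{x\in T}\langle g,x\rangle$, where $g$ is standard Gaussian in the span of $T$. The width $w(\mathcal Z)$ is the supremum over finite $T\subset\mathcal Z$.

Sets of finite width are Dudley's Gaussian bounded sets [3].

## 3 Main Results

We first classify the kernels, then the distance covariances, and finally the transformations of sample data.

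### 3.1 The Classification of Distance Kernels

**Theorem 1.** *The following are equivalent.*

1. *$w(\mathcal Z)=\infty$.*
2. *Every distance kernel on $\mathcal Z$ is a Gaussian mixture.*
3. *Every distance kernel on $\mathcal Z$ is non-negative.*
4. *Every non-constant distance kernel on $\mathcal Z$ is rank preserving.*
5. *There is no constant $M$ for which $M-d$ is positive definite on $\mathcal Z$.*

*When the width is finite, $M-d$ is positive definite for every $M\ge\sqrt{\pi/2}\,w(\mathcal Z)$.*

On a set of infinite width, every distance kernel therefore extends uniquely to a distance kernel on the whole Hilbert space. Unless it is constant, it is also characteristic [18]. Non-negativity and rank preservation, which [15] sought by design, become automatic. The exact equivalence is what is lost: no translation invariant positive definite kernel reproduces the centered distance matrices.

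The proof attaches to the kernel a self-adjoint operator $R$, whose square would be the mixing variable $v$ if the kernel were a Gaussian mixture. The kernel determines only polynomials in $R$. We show that averaging over $m$ clusters at mutual distance about $a$ lets polynomials predict $e^{\mathrm isR}$ for an additional time of order $a\sqrt{\log m}$. These gains add across scales, and a theorem of Talagrand [17] shows that their total is at least a multiple of the width. With unlimited prediction time, a heat equation identifies the kernel.

The use of self-adjoint extensions goes back to Krein, and to Nussbaum [10] for radial functions on a ball. The operator $R^2$ is a version of Lévy's infinite-dimensional Laplacian. Predicting band-limited signals by finite differences is also classical.

### 3.2 The Equivalence for Generalized Distance Covariances

Distance covariance may be computed with any function $\rho(d)$ of negative type in place of $d$ [8, 14].

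**Theorem 2.** *The width of $\mathcal Z$ is infinite if and only if every continuous $\rho$ with $\rho(0)=0$ and $\rho(d)$ of negative type on $\mathcal Z$ has the form*
$$\rho(t)=\int_{[0,\infty)}\frac{1-e^{-vt^2}}{v}\,d\lambda(v)$$
*for a positive measure $\lambda$. The integrand is $t^2$ at $v=0$.*

Suppose both variables have convex sample spaces of infinite width. Substitution shows that every such distance covariance satisfies, on every sample,
$$\mathrm{Dcov}_n^b=\iint\frac{\mathrm{Hsic}_n^b(v,v')}{vv'}\,d\lambda(v)\,d\lambda'(v').$$
Here $\mathrm{Hsic}_n^b(v,v')$ uses the Gaussian kernels $e^{-vd^2}$ and $e^{-v'd^2}$, and the integrand is read as a limit when $vv'=0$. Choosing a distance transformation then amounts to choosing weights on Gaussian bandwidths.

### 3.3 The Data-Adaptive Transformations

The transformation of [15] is allowed to depend on the sample. This freedom disappears in the limit.

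**Theorem 3.** *Suppose $w(\mathcal Z)=\infty$ and $x_1,x_2,\ldots$ is dense in $\mathcal Z$, as holds almost surely for an independent sample with support $\mathcal Z$. Let $f_n:[0,\Delta]\to[-1,1]$ be non-increasing functions, depending on the data in any way, such that $[f_n(d(x_i,x_j))]_{i,j\le n}$ is positive semidefinite. Then on every compact subinterval of $(0,\Delta)$, the uniform distance from $f_n$ to the Gaussian mixtures tends to zero.*

In this setting the constant in $M\mathbf J-\mathbf D$ must diverge, by property 5 of Theorem 1. The next result gives its worst-case order.

**Theorem 4.** *For every sample of size $n\ge2$, the matrix $\sqrt{\pi\log n}\,\max(\mathbf D)\mathbf J-\mathbf D$ is positive semidefinite. No factor of order $o(\sqrt{\log n})$ has this property.*

Theorem 3 comes with no rate of convergence, and we do not classify non-convex sample spaces.

## 4 Examples

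### 4.1 Euclidean Samples

Take the origin and the standard basis of $\mathbb R^{12}$, with weight $-7$ at the origin and $2$ at each basis vector. The quadratic form of $\max(\mathbf D)\mathbf J-\mathbf D$ equals $336-239\sqrt2<0$. This contradicts Theorem 2(4) of [15], whose proof bounds row sums that are multiplied by coefficients of either sign. The testing identities of that paper are algebraic and are not affected.

In dimension at most three their kernel is positive definite, because a sample has width at most $\frac12\max(\mathbf D)E\|g\|\le\sqrt{2/\pi}\max(\mathbf D)$. In dimension four it can fail, since the unit ball requires $M\ge3\pi/4>2$ [6].

### 4.2 Curves and Images

For a bounded positive sequence $(a_i)$, the ellipsoid $\{\sum x_i^2/a_i^2\le1\}$ has finite width exactly when $\sum a_i^2<\infty$. The unit ball of the Sobolev space $H^1([0,1]^p)$, with the $L^2$ distance, is an ellipsoid with $a_i\asymp i^{-1/p}$.

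For curves ($p=1$), a constant minus the distance is therefore a valid kernel. For images ($p=2$), the sample space is still compact, yet Gaussian mixtures are its only distance kernels.

## References

1. R. Alexander and K. B. Stolarsky (1974). Extremal problems of distance geometry related to energy integrals. *Trans. Amer. Math. Soc.* 193.
2. D. Carando, D. Galicer and D. Pinasco (2015). Energy integrals and metric embedding theory. *Int. Math. Res. Not.* arXiv:1312.0678.
3. R. M. Dudley (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.* 1.
4. T. Gneiting (1999). Isotropic correlation functions on $d$-dimensional balls. *Adv. Appl. Probab.* 31.
5. A. Gretton, O. Bousquet, A. Smola and B. Schölkopf (2005). Measuring statistical dependence with Hilbert-Schmidt norms. *Algorithmic Learning Theory*.
6. A. Hinrichs, P. Nickolas and R. Wolf (2011). A note on the metric geometry of the unit ball. *Math. Z.* 268.
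7. S. Janson (2019). On distance covariance in metric and Hilbert spaces. arXiv:1910.13358.
8. R. Lyons (2013). Distance covariance in metric spaces. *Ann. Probab.* 41.
9. M. W. Meckes (2020). On the magnitude and intrinsic volumes of a convex body in Euclidean space. *Mathematika* 66. arXiv:1904.08923.
10. A. E. Nussbaum (1973). Integral representation of functions and distributions positive definite relative to the orthogonal group. *Trans. Amer. Math. Soc.* 175.
11. W. Rudin (1970). An extension theorem for positive-definite functions. *Duke Math. J.* 37.
12. R. Schilling, R. Song and Z. Vondraček (2012). *Bernstein Functions*. De Gruyter.
13. I. J. Schoenberg (1938). Metric spaces and completely monotone functions. *Ann. of Math.* 39.
14. D. Sejdinovic, B. Sriperumbudur, A. Gretton and K. Fukumizu (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Ann. Statist.* 41.
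15. C. Shen and J. T. Vogelstein (2018). The exact equivalence of distance and kernel methods in hypothesis testing. arXiv:1806.05514.
16. G. J. Székely, M. L. Rizzo and N. K. Bakirov (2007). Measuring and testing dependence by correlation of distances. *Ann. Statist.* 35.
17. M. Talagrand (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer.
18. J. Ziegel, D. Ginsbourger and L. Dümbgen (2024). Characteristic kernels on Hilbert spaces, Banach spaces, and on sets of measures. *Bernoulli* 30.

# APPENDIX

## A Proofs

The letters $c,C$, with or without subscripts, denote positive absolute constants, and $B(z,\rho)$ is a closed ball.

Let $T$ be a finite subset of a Hilbert space. Call non-empty sets $A_1,\ldots,A_m\subset T$ *$a$-separated* if $A_l\subset B(z_l,a/32)$, where the points $z_l\in T$ lie in one ball of radius $32a$ and have mutual distances at least $a$. We use Theorem 2.3.16 of [17], combined with the generic chaining bound, in the following form.

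**Talagrand's theorem.** *Let $F_0\ge F_1\ge\cdots\ge0$ be functions on the non-empty subsets of $T$, non-decreasing under inclusion, and let $c^*>0$. Suppose that*
$$F_j\Big(\bigcup_lA_l\Big)\ge c^*a2^{j/2}+\min_lF_{j+1}(A_l)\tag{1}$$
*for all $j\ge0$, $a>0$ and all $a$-separated families of $m=2^{2^{j+1}}$ sets. Then $w(T)\le C\{F_0(T)/c^*+\operatorname{diam}T\}$.*

The core of the paper is the next statement, which does not assume continuity.

**Proposition.** *If $w(\mathcal Z)=\infty$, $f$ is Borel, and $f(d)$ is positive definite on $\mathcal Z$, then $f$ equals a Gaussian mixture almost everywhere on $(0,\Delta)$.*

### Proof of the Proposition

Scale so that $f(0)\le1$, which gives $|f|\le1$. Put $\psi(u)=f(\sqrt u)$, and set $\psi=0$ where this is undefined.

#### Step 1: Orthogonal pieces and smoothing

Let $\mathcal C\subset\mathcal Z$ be a polytope, with the origin placed in its relative interior. Let $\Pi$ be the orthogonal projection onto its span, and let $0<b<1$. The identity
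$$y+\epsilon(x-\Pi x)=\epsilon x+(1-\epsilon)\frac{y-\epsilon\Pi x}{1-\epsilon}$$
shows that $b\mathcal C+\epsilon(I-\Pi)\mathcal Z\subset\mathcal Z$ for small $\epsilon>0$. The second summand is convex, orthogonal to $\mathcal C$, and as small as we please. It has infinite width, because $\Pi\mathcal Z$ is bounded and finite-dimensional. The construction can therefore be repeated inside it.

Fix $\Delta_0\in(0,\Delta)$ and $\delta>0$. By repetition we obtain the following sets, which contain the origin and span mutually orthogonal subspaces:

- a segment $\{te_0:0\le t\le\Delta_0\}$, with $\|e_0\|=1$;
- two-dimensional discs $B_1,B_2,\ldots$ centered at the origin;
- polytopes $\mathcal Y_1,\mathcal Y_2,\ldots$ with $w(\mathcal Y_N)\ge N$.

Every finite sum of distinct ones has a translate in $\mathcal Z$. The squared diameters of the discs and polytopes add up to at most $\delta$.

Let $Z_j,Z_j'$ be uniform on $B_j$, all independent, and put
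$$V=\sum_{j\text{ odd}}\|Z_j-Z_j'\|^2,\qquad\Psi(u)=E\,\psi(u+V).$$
Each summand has a bounded non-increasing density on $(0,\infty)$, so its characteristic function is $O(1/|\xi|)$. Hence $V$ has a smooth compactly supported density, $\Psi$ is smooth, and $|\Psi|\le1$.

The kernel $\Psi(\|x-y\|^2)$ is positive definite on every finite sum of the remaining sets. To see this, integrate the original kernel over finitely many odd discs and pass to the limit. The limit is justified because the first integration already gives a continuous function of $u$.

We will show that $\Psi$ agrees on $(0,\Delta_0^2]$ with the Laplace transform of a measure on $[0,\infty)$ of mass at most one. By Helly's theorem, every sequence of such transforms has a subsequence converging on $(0,\infty)$ to another one. Since $\Psi\to\psi$ in $L^1$ as $\delta\to0$, the proposition then follows by letting $\delta\to0$ and $\Delta_0\to\Delta$.

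From now on $\Psi$ is fixed. The letter $\Lambda$ denotes constants that depend only on $\Psi$ and $\Delta$.

#### Step 2: The operator $R$

Fix $N$, and let $\mathcal X$ be the sum of the segment and $\mathcal Y_N$. Define
$$K_{2j}(x,y)=(-1)^j\Psi^{(j)}(\|x-y\|^2),\qquad K_{2j+1}=0.$$
We claim that $K_{j+l}(x,y)$ is positive definite in the pairs $(x,j)$ and $(y,l)$.

For every even $q$, the unused discs show that $\Psi(\|x-y\|^2+\|z-z'\|^2)$ is positive definite for $x,y\in\mathcal X$ and $z,z'$ near $0$ in $\mathbb R^q$. With $\mathcal L=-\nabla_z^2/(2q)$,
$$\mathcal L^j\Psi(u+\|z\|^2)\big|_{z=0}=(-1)^j\Psi^{(j)}(u)\prod_{l=0}^{j-1}(1+2l/q).$$
Apply the functionals $\mathcal L^j$ at the origin in both variables, and let $q\to\infty$. This proves the claim for even indices. The functionals $(2q)^{-1/2}\nabla\mathcal L^j$ prove it for odd indices, and the mixed terms vanish.

Thus vectors $\Phi_j(x)$ with inner products $K_{j+l}(x,y)$ span a dense subspace of a complex Hilbert space. The map $\Phi_j(x)\mapsto\Phi_{j+1}(x)$ is formally symmetric, hence well defined, and it commutes with complex conjugation. By von Neumann's theorem it has a self-adjoint extension $R$.

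Write $\Phi=\Phi_0$, so that $R^j\Phi=\Phi_j$. The kernels are smooth, so each $\Phi_j$ is continuous and $\Phi$ is continuously differentiable along segments. For a unit direction $e$,
$$\|\Phi\|\le1,\qquad\|\partial_e\Phi\|^2=2|\Psi'(0)|,\qquad\|R^2\Phi\|^2=\Psi''(0).$$
Differentiating $K_j$ gives, for every polynomial $P$,
$$\big\langle P(R)\Phi(y),\ \partial_e\Phi(x)+2\langle e,x-y\rangle R^2\Phi(x)\big\rangle=0.\tag{2}$$
With $e^{\mathrm isR}$ in place of $P(R)$, this would be a heat equation.

#### Step 3: Prediction by polynomials

Let $T$ be the vertex set of $\mathcal Y_N$. For non-empty $A\subset T$, consider the real affine functions whose absolute value is at most one at all points within distance $\operatorname{diam}A$ of $A$. Let $\mathcal W(A)$ be the set of their finite products. This class shrinks as $A$ grows, and its members are bounded by one on $\operatorname{conv}A$.

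Say that $A$ has *horizon $S$ at order $n$* if there are a probability measure $\mu$ on $\operatorname{conv}A$ and polynomials $P_{y,s}$ such that
$$\Big\|\int\varphi(y)\{e^{\mathrm isR}-P_{y,s}(R)\}\Phi(y)\,d\mu(y)\Big\|\le e^{-3n}\tag{3}$$
for all $|s|\le S$ and $\varphi\in\mathcal W(A)$. For each $s$, the map $y\mapsto P_{y,s}$ must be measurable with finitely many values, and it may not depend on $\varphi$.

Every set has horizon $0$. A horizon remains valid when $A$ is enlarged or $n$ is decreased.

**Lemma 1.** *If $A$ is the union of $m\ge e^{12n}$ sets that are $a$-separated, then $A$ has horizon $c_1a\sqrt n$ at order $n$.*

*Proof.* Choose one point from each set, and move the origin to one of these points. Put $\rho=\operatorname{diam}A$, so that $15a/16\le\rho\le65a$. The chosen points are at least $\rho/70$ apart.

Let $X_j$ be independent and uniform on them, and set $Z=\sum_{j\ge1}\epsilon^jX_j$ with $\epsilon=1/200$. Then $\|Z\|\le\rho/199$, and $\sqrt b\,Z\in\operatorname{conv}A$ for $b\in[0,1]$. If an independent copy $Z'$ first differs at index $j$, then
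$$\|Z-Z'\|\ge\epsilon^j\rho\,(1/70-1/199)\ge\epsilon^{j+1}\rho.$$
This event has probability at most $m^{1-j}$. Since $m\ge2\epsilon^{-2n}$, we get
$$E\|Z-Z'\|^{-2n}\le2(\epsilon^2\rho)^{-2n}.$$

Define
$$Q(b)=\sum_{j\ge0}\Big\|E\big[(Z/\rho)^{\otimes j}\otimes R^n\Phi(\sqrt b\,Z)\big]\Big\|^2=E\,\frac{(-1)^n\Psi^{(n)}(b\|Z-Z'\|^2)}{1-\langle Z,Z'\rangle/\rho^2}.$$
Let $b$ be the mean of $n$ independent uniform variables on $[0,1]$. For $v>0$, the expectation of $\Psi^{(n)}(bv)$ is $(n/v)^n$ times an $n$th difference of $\Psi$. Its modulus is therefore at most $(2n/v)^n$. Consequently some fixed $b\in[0,1]$ has $Q(b)\le(C\sqrt n/a)^{2n}$. Let $\mu$ be the law of $\sqrt b\,Z$.

Each factor of $\varphi\in\mathcal W(A)$ has the form $\alpha+\langle u,z\rangle/\rho$ with $|\alpha|+\|u\|\le1$. So $\varphi(\sqrt b\,z)$ is a combination of monomials $\prod_l(\langle u_l,z\rangle/\rho)$ with $\|u_l\|\le1$, whose coefficients have absolute sum at most one. It follows that
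$$\Big\|R^n\int\varphi\Phi\,d\mu\Big\|\le Q(b)^{1/2}\le(C\sqrt n/a)^n.$$
Take $P_{y,s}(r)$ to be the Taylor polynomial of $e^{\mathrm isr}$ of degree $n-1$. Its error is at most $|sr|^n/n!$. The left side of (3) is then at most $\{C|s|/(a\sqrt n)\}^n$, which proves the lemma. ∎

**Lemma 2.** *Suppose $A\subset B(z,a/32)$, with $z\in T$, has horizon $S>0$ at order $4n$ with measure $\mu$. Put $\tau=\min(S,a\sqrt n)$ and $h=c_2\tau/n$, where $c_2\le1/4$ is sufficiently small. Then*
$$\Big|\Big\langle|1-e^{\mathrm ihR}|^{2n}\int\varphi\Phi\,d\mu,\ \Phi(x)\Big\rangle\Big|\le\Lambda4^ne^{-12n}\tag{4}$$
*for all $\varphi\in\mathcal W(A)$ and all $x\in\mathcal X$ with $\|x-z\|\ge31a/32$.*

*Proof.* Put $L=\|x-z\|$, $e=(x-z)/L$, $b=3a/32$ and $\zeta(y)=\langle e,y-z\rangle/b$. Then $\zeta\in\mathcal W(A)$. For $0\le\eta\le L/4$, the point $x_\eta=x-\eta e$ lies in $\mathcal X$, and $\langle e,x_\eta-y\rangle=L-\eta-b\zeta(y)$. For $j\ge0$ define
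$$u_j(\eta,s)=\int\varphi\,\zeta^j\,\langle e^{\mathrm isR}\Phi(y),\Phi(x_\eta)\rangle\,d\mu(y),\qquad\tilde u_j=2(L-\eta)u_j-2bu_{j+1}.$$
Thus $|u_j|\le1$ and $|\tilde u_j|\le3L$. With primes denoting derivatives in $s$,
$$\varepsilon_j:=\partial_\eta u_j+\tilde u_j''=-\int\varphi\,\zeta^j\big\langle e^{\mathrm isR}\Phi(y),\ \partial_e\Phi(x_\eta)+2\langle e,x_\eta-y\rangle R^2\Phi(x_\eta)\big\rangle\,d\mu(y).$$
By (2) we may subtract $P_{y,s}(R)$ from $e^{\mathrm isR}$ here. Applying (3) to the weights $\varphi\zeta^j$ and $\varphi\zeta^{j+1}$ gives
$$|\varepsilon_j|\le\Lambda e^{-12n}\quad\text{for }|s|\le S.\tag{5}$$

We test this system against a heat kernel. For $\eta>0$ and complex $|\xi|\le2$, put $\theta=\eta L$ and $\Theta=2\eta(L-b\xi)-\eta^2$. Then $|\Theta/(2\theta)-1|\le1/3$. Expand
$$(4\pi\Theta)^{-1/2}e^{-s^2/(4\Theta)}=\sum_{j\ge0}\gamma_j(\eta,s)\,\xi^j.$$
With $\gamma_{-1}=0$, the heat equation gives
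$$\partial_\eta\gamma_j=2(L-\eta)\gamma_j''-2b\gamma_{j-1}''.$$
Cauchy's estimates, on $|\xi|=2$ and on a circle of radius $\sqrt{k\theta}$ around $s$, give for every $k\ge0$
$$|\partial_s^k\gamma_j|\le2^{-j}C^{k+1}(k/\theta)^{k/2}\,\theta^{-1/2}e^{-s^2/(16\theta)}.\tag{6}$$

Take a smooth $\chi$ with values in $[0,1]$, supported in $[-\tau,\tau]$ and equal to one on $[-\tau/2,\tau/2]$, with $|\chi'|\le C/\tau$ and $|\chi''|\le C/\tau^2$. For $|\sigma|\le\tau/4$ set
$$U(\eta,\sigma)=\sum_j\int\chi(s)\,\gamma_j(\eta,s-\sigma)\,u_j(\eta,s)\,ds.$$
Summing the series at the real value $\xi=\zeta(y)$ shows that $U(\eta,\sigma)\to u_0(0,\sigma)$ as $\eta\downarrow0$. Integration by parts gives
$$\partial_\eta U=\sum_j\int\big\{\chi\gamma_j\varepsilon_j-(2\chi'\gamma_j'+\chi''\gamma_j)\tilde u_j\big\}\,ds.$$
The derivatives of $\chi$ vanish unless $|s-\sigma|\ge\tau/4$. By (5) and (6),
$$|\partial_\eta U|\le\Lambda e^{-12n}+CL\tau^{-2}e^{-\tau^2/(C\theta)}.$$

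Choose $\eta_0=c\tau^2/(nL)$ with $c$ small, so that $\eta_0\le L/4\le\Delta$. Integrating over $(0,\eta_0]$, and then using (6) with $k=2n$, we obtain
$$|U(\eta_0,\sigma)-u_0(0,\sigma)|\le\Lambda e^{-12n},\qquad|\partial_\sigma^{2n}U(\eta_0,\sigma)|\le(Cn/\tau)^{2n}.$$
Up to sign, the inner product in (4) is the central difference of $u_0(0,\cdot)$ at zero, of order $2n$ and step $h$. Its nodes lie in $[-\tau/4,\tau/4]$. Its modulus is thus at most $(Cc_2)^{2n}+\Lambda4^ne^{-12n}$, and a small $c_2$ gives (4). ∎

**Lemma 3.** *There is $n_0$, depending only on $\Psi$ and $\Delta$, with the following property. Let $n\ge n_0$ and $m\ge e^{12n}$. If $A_1,\ldots,A_m$ are $a$-separated and each has horizon $S$ at order $4n$, then their union $A$ has horizon $S+c_3a\sqrt n$ at order $n$.*

*Proof.* If $S\le c_1a\sqrt n/2$, use Lemma 1. Otherwise take $h$ from Lemma 2, so that $ca\sqrt n\le nh\le S$.

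Let $\mu$ be the average of the measures $\mu_l$ of the sets $A_l$. Their supports are disjoint, so their polynomials define $P_{y,s}$ for $|s|\le S$, with error at most $e^{-12n}$ in (3).

Fix $\varphi\in\mathcal W(A)$ and put $v=\int\varphi\Phi\,d\mu$. Expand $\|(1-e^{\mathrm ihR})^nv\|^2$ over pairs of clusters. The diagonal pairs contribute at most $4^n/m$, and Lemma 2 bounds the others. Hence
$$\|(1-e^{\pm\mathrm ihR})^nv\|\le\Lambda2^ne^{-6n}.\tag{7}$$

Splitting the binomial expansion of $\{\omega+(1-\omega)\}^{2n-1}$ in the middle gives
$$1=\sum_{j=n}^{2n-1}\alpha_j\omega^j+(1-\omega)^np(\omega),$$
where $\sum|\alpha_j|\le8^n$ and the polynomial $p$ is bounded by $8^n$ on the unit circle. For $S<s\le S+nh$, define
$$P_{y,s}=\sum_j\alpha_jP_{y,s-jh}.$$
All the times $s-jh$ lie in $[-S,S]$. Substitute $\omega=e^{-\mathrm ihR}$, multiply by $e^{\mathrm isR}$, and use (7). The error in (3) is at most
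$$8^ne^{-12n}+\Lambda16^ne^{-6n}.$$
Since $16<e^3$, this is at most $e^{-3n}$ for large $n$. Negative times are symmetric. ∎

#### Step 4: Adding the scales

Fix $j_0\ge4$ with $n=2^{j_0-4}\ge n_0$. For $j\ge j_0$, let $G_j(A)$ be the supremum of the horizons of $A$ at order $2^{j-4}$. We claim that
$$G_{j_0}(T)\ge c\,w(T)-C\sqrt n\operatorname{diam}T.\tag{8}$$
We may assume that $G_{j_0}(T)$ is finite. For $2^{2^{j+1}}$ sets that are $a$-separated, Lemma 3 gives
$$G_j\Big(\bigcup_lA_l\Big)\ge c^*a2^{j/2}+\min_lG_{j+2}(A_l),\qquad c^*=c_3/4.$$
Since $G_{j+1}$ is non-decreasing under inclusion, $F_j=G_j+G_{j+1}$ satisfies (1) for $j\ge j_0$. For $j<j_0$, define $F_j=F_{j+1}+c^*2^{j/2}\operatorname{diam}T$. Then (1) holds because $a\le\operatorname{diam}T$. Talagrand's theorem now gives (8).

#### Step 5: Identifying the kernel

Given $n$ as above and any $S>0$, (8) shows that $T$ has horizon $S$ at order $n$ for all large $N$. Let $\mu$ be the corresponding measure, put $v=\int\Phi\,d\mu$, and define for $0\le t\le\Delta_0$
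$$u(t,s)=\int\langle e^{\mathrm isR}v,\Phi(x+te_0)\rangle\,d\mu(x),\qquad u^*(t,s)=\langle e^{\mathrm isR-t^2R^2}v,v\rangle.$$
Both functions are bounded by one, and they agree at $t=0$. The second solves $\partial_tu^*=2t\,\partial_s^2u^*$. Since $e_0$ is orthogonal to $\mathcal Y_N$, equations (2) and (3) give
$$|\partial_tu-2t\,\partial_s^2u|\le\Lambda e^{-3n}\quad\text{for }|s|\le S.$$
Apply the maximum principle on $[0,\Delta_0]\times[-S,S]$ to $\pm\operatorname{Re}(u-u^*)$, with the barrier $\Lambda e^{-3n}t+2(s^2+2t^2)/S^2$. At $s=0$ this yields
$$\Big|\iint\Psi(t^2+\|x-y\|^2)\,d\mu(x)\,d\mu(y)-\langle e^{-t^2R^2}v,v\rangle\Big|\le\Lambda\Delta e^{-3n}+4\Delta^2/S^2.$$

The first term tends to $\Psi(t^2)$ as $N\to\infty$, because $\operatorname{diam}\mathcal Y_N\to0$. By the spectral theorem, the second is the Laplace transform at $t^2$ of a positive measure on $[0,\infty)$ of mass at most one. As $n$ and $S$ can be arbitrarily large, Helly's theorem gives the statement required in Step 1. ∎

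### Proof of Theorem 1

The proposition and continuity give $1\Rightarrow2$. Properties 3 and 4 follow immediately from 2. So does 5: a Gaussian mixture is analytic and non-negative on $(0,\infty)$, and therefore cannot equal $M-t$ on an interval.

Now suppose $w=w(\mathcal Z)<\infty$. We use the projection argument behind [2, Proposition 2.9]. Given a finite set $T=\{x_i\}\subset\mathcal Z$, let $\xi_i=\langle g,x_i\rangle$, with minimum $\xi_-$ and maximum $\xi_+$. The matrix
$$\frac12\int_{\xi_-}^{\xi_+}\operatorname{sgn}(\xi_i-t)\operatorname{sgn}(\xi_j-t)\,dt=\frac{\xi_+-\xi_-}{2}-|\xi_i-\xi_j|$$
is positive semidefinite. So is its expectation,
$$\big[\,w(T)-\sqrt{2/\pi}\,d(x_i,x_j)\,\big]_{i,j}.\tag{9}$$
This proves the last assertion and shows that 5 fails.

Meckes [9, Theorem 1 and equation (17)] proved that for $\beta>0$,
$$\Big(\sum a_i\Big)^2\le\Xi(\beta)\sum a_ia_je^{-\beta d(x_i,x_j)},\qquad\Xi(\beta)=\sum_{k\ge0}\frac{\omega_k}{k!}\Big(\frac{\sqrt{2\pi}\,w\beta}{4}\Big)^k,$$
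where $\omega_k$ is the volume of the unit ball in $\mathbb R^k$. Products of positive definite kernels are positive definite, so
$$f(t)=e^{-t}\{e^{-\beta t}-1/\Xi(\beta)\}$$
gives a distance kernel. Since $\omega_k^{1/k}\to0$, we have $\log\Xi(\beta)=o(\beta)$. For large $\beta$, the function $f$ is then negative and increasing on $[\Delta/2,\Delta]$. Thus 2, 3 and 4 fail. ∎

### Proof of Theorem 2

Suppose the width is infinite. Negative type implies that $e^{-\epsilon\rho(d)}$ is positive definite for every $\epsilon>0$ [12, Chapter 4]. By Theorem 1, the function $\{1-e^{-\epsilon\rho(\sqrt u)}\}/\epsilon$ agrees on $[0,\Delta^2)$ with a Bernstein function.

These Bernstein functions are non-negative, increasing and concave, and they are uniformly bounded at $\Delta^2/2$. So a sequence of them with $\epsilon\to0$ converges pointwise on $(0,\infty)$. The limit is a Bernstein function [12, Chapter 3] and equals $\rho(\sqrt u)$ on $(0,\Delta^2)$. Its Lévy-Khintchine formula, with $\rho(0+)=0$, is the stated representation.

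If the width is finite, choose $M$ with $M-d$ positive definite. Then $\rho(t)=M^2-(M-t)^2$ gives a function of negative type. It has no such representation, since its analytic continuation is negative for $t>2M$. ∎

### Proof of Theorem 3

By Helly's theorem, every subsequence of $(f_n)$ has a further subsequence converging pointwise to a non-increasing $f$. The kernel $f(d)$ is positive definite on $\{x_1,x_2,\ldots\}$.

Take finitely many distinct points of $\mathcal Z$. Shrink them toward one of their number by a factor $b<1$, chosen so that all their mutual distances become continuity points of $f$. Only countably many $b$ are excluded. By density, the resulting kernel matrix is positive semidefinite. Letting $b\uparrow1$ shows that the left-continuous version of $f$, with value $f(0)$ at zero, gives a positive definite kernel on $\mathcal Z$.

By the proposition and monotonicity, $f$ equals a Gaussian mixture throughout $(0,\Delta)$. Monotone functions converging to a continuous limit converge uniformly on compact intervals. As the original subsequence was arbitrary, the theorem follows. ∎

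### Proof of Theorem 4

The first assertion follows from (9) and the Gaussian maximal inequality $w(T)\le\max(\mathbf D)\sqrt{2\log n}$.

For sharpness, write the Chebyshev polynomial of degree $k\ge1$ as $\sum_jb_jz^j$. Then $\sum b_j=1$ and $\sum|b_j|\le3^k$. With orthonormal $e_l$, put weight $b_j/9^k$ at $\sqrt{j/k}\,e_l$, for $0\le j\le k$ and $1\le l\le9^k$. This uses at most $e^{3k}$ points, and their diameter is $\sqrt2$.

The weights sum to one, so any admissible $M$ is at least their quadratic form in $\mathbf D$. Replacing every distance by $\sqrt{(j+j')/k}$ affects only pairs on the same ray, and changes the form by at most $\sqrt2$. Use
$$\sqrt u=\sqrt{2/\pi}\int_0^\infty(1-e^{-ut^2/2})\,t^{-2}\,dt$$
and put $\phi(t)=\arccos e^{-t^2/2}$. We get
$$M+\sqrt2\ge\sqrt{\frac{2}{\pi k}}\int_0^\infty\frac{\sin^2(k\phi(t))}{t^2}\,dt.$$
For $t\le1/k$ we have $\arctan t\le\phi(t)\le t$, and hence $\sin(k\phi(t))\ge kt/2$. Therefore $M\ge\sqrt k/6-\sqrt2$. Taking $k=\lfloor(\log n)/3\rfloor$, and adding points of the convex hull with weight zero, completes the proof. ∎
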